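# Ranking does not suffice: Tight bounds for choosing paths under optimal tolls

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleischer proved that in a series parallel network, paths for heterogeneous users under optimal tolls can be found from the *order* of their valuations of time alone. We determine how well such paths can be approximated in general networks with one source and one sink. We measure an assignment of users to the paths of the optimal flow by its *gain*, the value of the time it saves over a random assignment. The Nash flow under optimal tolls has maximum gain, and the shortfall of any other assignment is its average regret under the best tolls.

Suppose that the network has $m$ edges and that an algorithm may ask for $Q\ge0$ valuations before it assigns paths. Let $x=m/(Q+1)$. We show that as $x\to\infty$, the best worst-case approximation factor for the gain is
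$$(2+o(1))\,\frac{\ln x}{\ln\ln x}.$$
The lower bound holds for adaptive randomized algorithms and affine latencies. The upper bound is attained by a deterministic polynomial time algorithm. In particular, a constant factor requires $\Omega(m)$ valuations in the worst case. The lower bound holds with the constant 1 in place of 2 even for planar graphs of treewidth three.

*Keywords:* Selfish routing; Tolls; Flow decomposition; Distortion; Query complexity

## 1. Introduction

One unit of traffic, made up of a continuum of users, travels from $s$ to $t$ in a directed graph with $m$ edges. The time needed to cross an edge, its *latency*, grows with the flow on the edge. A flow of least average latency is *system optimal*. Selfish users need not produce such a flow, and tolls are the classical way to steer them to it.

Users differ in how they trade time for money. Name them by the points of $[0,1]$, so that the *valuation of time* $\alpha(a)$ of user $a$ is nondecreasing in $a$. In a *Nash flow*, each user $a$ takes a path that minimizes $\alpha(a)$ times latency plus toll. Tolls are *optimal* if the system optimal flow arises as a Nash flow. Cole, Dodis and Roughgarden [4] prove that optimal tolls exist. When $\alpha$ is a known step function, linear programming finds both the tolls and the users' paths [6,9,12].

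How much must be known about $\alpha$ in order to say who takes which path? Fleischer [5] shows that in series parallel graphs the order of the users is enough. One decomposition of the flow into paths serves every $\alpha$, and she then computes the tolls with $m+1$ calls to an oracle for $\alpha$. She also gives a four-node graph in which the paths change with $\alpha$. This example leaves open whether her theorem holds approximately in all graphs.

To make the question precise, call the *regret* of a user the amount by which the cost of her assigned path exceeds that of her best path. Given an assignment, choose the tolls that minimize the average regret. The *gain* of the assignment is the value of the time that it saves, compared with handing out the same paths at random. The least average regret is then the gain of the Nash flow under optimal tolls minus the gain of the assignment (Lemma 1). So an assignment with a $1/\rho$ fraction of the optimal gain removes a $1/\rho$ fraction of the regret of a random assignment. An algorithm that guarantees this for every $\alpha$ has *distortion* $\rho$. Like the equilibrium paths, the distortion is unaffected by rescaling the valuations or the path latencies, or by adding a constant to either. In series parallel graphs, Fleischer's decomposition has distortion 1 and uses no oracle calls.

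We show that in general networks, *the best distortion attainable with $Q$ oracle calls is $(2+o(1))\ln x/\ln\ln x$*, as $x=m/(Q+1)\to\infty$. The lower bound uses affine latencies, and it allows adaptive calls, randomization and unlimited computation. For $Q=0$, it gives networks in which every fixed assignment has, for some $\alpha$, a $1-o(1)$ fraction of the regret of a random one. It also shows that constant distortion takes linearly many calls. The matching algorithm is deterministic, runs in polynomial time on rational data, and fixes its calls in advance.

The loss appears immediately beyond series parallel graphs. We prove a lower bound of $(1-o(1))\ln x/\ln\ln x$ for disjoint one-way roads with ramps from $s$ and to $t$. These graphs are planar and have treewidth at most three. We conclude by showing that for $k$ valuation classes of known sizes and no oracle calls, the worst-case distortion is exactly $k-1$.

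We know of no earlier bounds for this problem beyond those in [5]. The term distortion is due to Procaccia and Rosenschein [10], and its trade-off with value queries was introduced in voting by Amanatidis et al. [1]. The nearest combinatorial analogue is Greene–Kleitman theory. West [11] and Chappell [3] construct posets whose optimal chain partitions for different parameters are incompatible. Their results concern exact optimality. For the related problem of covering a poset by $k$ chains, the greedy method is within a constant factor for all $k$ at once (see Cáceres et al. [2]).

We borrow several standard ideas. Reducing monotone weights to thresholds is the majorization argument used in simultaneous optimization [7]. Conflicts between nested flows are studied in incremental optimization [8]. Attaching every node of an acyclic graph to $s$ and $t$ is familiar from flow proofs of the Greene–Kleitman theorem (see [2]). We handle randomized algorithms by Yao's method [13].

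## 2. Preliminaries

Let $G=(V,E)$ be a directed graph, possibly with parallel edges, with nonnegative, nondecreasing, continuous latency functions $l_e$. All flows are $s$–$t$ flows, and $|g|$ is the volume of $g$. We fix an acyclic flow $f$ of volume 1, such as a system optimal flow. An edge with $f_e=0$ can be closed by a high toll, so we delete such edges. Then $G$ is acyclic, and every flow is a sum of path flows. Latencies are evaluated at $f$, so that $l(P)=\sum_{e\in P}l_e(f_e)$. We write $[y]^+$ for $\max\{y,0\}$.

A *routing* is a measurable map $\gamma$ from $[0,1]$ to $s$–$t$ paths such that the users on each edge $e$ have measure $f_e$. Let $\bar l=\sum_e l_e(f_e)f_e$ be the average latency. The *saving* of a path is $w(P)=\bar l-l(P)$. The saving of a set of users is the integral of $w(\gamma(a))$ over the set, and the saving of a flow is $w(g)=|g|\,\bar l-\sum_e l_e(f_e)g_e$. Note that $w(f)=0$.

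For a nondecreasing $\alpha:[0,1]\to(0,\infty)$, the *gain* of $\gamma$ and the optimal gain are
$$\Gamma(\gamma,\alpha)=\int_0^1\alpha(a)\,w(\gamma(a))\,da,\qquad \Gamma^*(\alpha)=\sup_\gamma\Gamma(\gamma,\alpha).$$
Given tolls $\tau\ge0$, user $a$ has cost $c_a(P)=\alpha(a)l(P)+\tau(P)$ on path $P$. Define
$$\operatorname{regret}(\gamma,\tau)=\int_0^1\Bigl(c_a(\gamma(a))-\min_Pc_a(P)\Bigr)\,da .$$
A routing with regret 0 is a Nash flow. For every $\alpha$, some routing $\gamma^*$ of $f$ is a Nash flow under some tolls $\tau^*$ ([4]; [5, Theorem 2 and Remark 3]). We use this fact only to interpret the gain.

**Lemma 1.** *We have $\Gamma(\gamma^*,\alpha)=\Gamma^*(\alpha)$. For every routing $\gamma$,*
$$\min_\tau\operatorname{regret}(\gamma,\tau)=\Gamma^*(\alpha)-\Gamma(\gamma,\alpha).$$

**Proof.** The total toll paid is $\sum_e\tau_ef_e$ in every routing. Hence
$$\operatorname{regret}(\gamma,\tau)=\operatorname{regret}(\gamma^*,\tau)+\Gamma(\gamma^*,\alpha)-\Gamma(\gamma,\alpha).$$
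Both statements follow, since regrets are nonnegative and $\operatorname{regret}(\gamma^*,\tau^*)=0$. □

An algorithm is given $G$, $f$ and the latencies. It may call an oracle that returns $\alpha(a)$ on input $a$, and it outputs a routing $\gamma$. Its *distortion* on the network is the least $\rho\ge1$ such that $\rho\,\mathbb E[\Gamma(\gamma,\alpha)]\ge\Gamma^*(\alpha)$ for all $\alpha$. If there is no such $\rho$, the distortion is infinite.

A routing is *sorted* if $w(\gamma(a))$ is nondecreasing in $a$. Any path decomposition of $f$ yields a sorted routing when its paths are handed out in order of saving. Let
$$S_\gamma(q)=\int_{1-q}^1w(\gamma(a))\,da,$$
and let $q(z)$ be the measure of $\{a:\alpha(a)>z\}$.

**Lemma 2.**

(i) *For every routing, $\Gamma(\gamma,\alpha)=\int_0^\infty S_\gamma(q(z))\,dz$.*

(ii) *If $\gamma$ is sorted, then any set of users of measure $q$ has saving at most $S_\gamma(q)$ and at least $-S_\gamma(1-q)$.*

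(iii) *If $\gamma$ is sorted, then $S_\gamma$ is concave and nonnegative, and $S_\gamma(q)\ge(1-q)S_\gamma(p)$ whenever $p\le q$.*

**Proof.** For (i), write $\alpha(a)=\int_0^\infty\mathbf 1[\alpha(a)>z]\,dz$ and exchange the integrals. For (ii), the saving is largest for the set $[1-q,1]$, and the savings of a set and its complement sum to 0. For (iii), $S_\gamma$ is the integral of a nonincreasing function and vanishes at 0 and 1. Concavity on $[p,1]$ gives the inequality. □

By (i) and (ii), sorting a routing never lowers its gain.

## 3. Linearly many oracle calls are necessary for constant distortion

Throughout, $x=m/(Q+1)$, and $o(1)$ denotes a function of $x$ alone that tends to 0 as $x\to\infty$.

**Theorem 3.** *For all $m$ and $Q\ge0$ with $x$ sufficiently large, there is a network with at most $m$ edges, affine latencies and a unique system optimal flow $f$, on which every algorithm that makes at most $Q$ oracle calls has distortion at least $(2-o(1))\ln x/\ln\ln x$. This includes adaptive randomized algorithms.*

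*Intuition of proof.* If a group of measure $q$ values time more than everyone else, then optimal tolls give it the fastest part of $f$ of volume $q$. If it values time less, it gets the slowest part. We build a graph in which, for $J$ different values of $q$, the fastest and the slowest parts each need nearly all of one common set of edges. A routing chosen without knowing $\alpha$ must divide these edges $2J$ ways. We then take many copies of the graph at widely separated scales, so that an oracle call helps with only one copy.

Let $H$ be an acyclic graph with integer edge weights $\omega_e$ that sum to 0. A *packing* $\pi$ gives an amount $\pi_P\ge0$ to each nonempty directed path $P$ of $H$, with total amount at most 1 through each edge. Put $|\pi|=\sum_P\pi_P$ and $\omega(\pi)=\sum_P\pi_P\,\omega(P)$.

A *test* is a triple $(\sigma,k,D)$, where $\sigma=\pm1$ and $k,D$ are positive integers. The *score* of $\pi$ on this test is
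$$\max\{\sigma\,\omega(\pi')/D:\ 0\le\pi'\le\pi,\ |\pi'|\le k\},$$
which is nonnegative. We call $H$, together with a list of $T$ tests, a *$(T,\beta)$-gadget* if

(a) for each test $(\sigma,k,D)$ there are $k$ edge-disjoint nonempty paths whose total weight, multiplied by $\sigma$, is at least $D$; and

(b) the $T$ scores of any packing sum to at most $\beta$.

These conditions force $\beta\ge1$. Our gadgets have integer parameters $J\ge1$ and $B\ge2$, and we set
$$M=JB^3,\qquad N=M^J .$$

**Claim 4.** *There is a $(2J,\beta)$-gadget with at most $(2J+1)N$ edges and $\beta=1+O(1/B)$, uniformly in $J$.*

**Proof.** For $0\le p<N$, take an edge $(u_p,v_p)$ of weight 0, called a *gate*. For each *level* $0\le j<J$, each sign $\sigma$, and each $0\le p<N-M^j$, add a *link* $(v_p,u_{p+M^j})$ of weight $\sigma B^j$. The graph is acyclic and its weights sum to 0. The tests are
$$\bigl(\sigma,\ M^j,\ B^j(N-M^j)\bigr),\qquad \sigma=\pm1,\quad 0\le j<J.$$
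The gates and the links of level $j$ and sign $\sigma$ form $M^j$ disjoint paths, one for each residue modulo $M^j$. This gives (a).

For (b), fix a packing $\pi$. On each path $P$, count the links of level $i$ and sign $\sigma$ that directly follow a gate. Let $y_{\sigma,i}$ be the sum of these counts, weighted by $\pi_P$. The gates carry total amount at most $N$, so
$$\sum_{\sigma,i}y_{\sigma,i}\le N. \tag{1}$$

Consider the test of level $j$ and sign $\sigma$, and a path $P$. Every link of $P$ follows a gate, unless it is the first edge of $P$. A link of level $i$ advances the index $p$ by $M^i$, and $P$ advances it by less than $N$ in all. So the links of $P$ of level above $j$ have total absolute weight at most $N(B/M)^{j+1}$. Thus, if $\pi'\le\pi$ and $|\pi'|\le M^j$, then
$$\sigma\,\omega(\pi')\le\sum_{i\le j}B^iy_{\sigma,i}+M^j\Bigl(B^j+N(B/M)^{j+1}\Bigr).$$
Since $M^j\le N/M$, the score is at most
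$$\frac{M}{M-1}\Bigl(\sum_{i\le j}B^{i-j}\,\frac{y_{\sigma,i}}N+\frac{B+1}M\Bigr).$$
Summing over the tests and using (1), we may take
$$\beta=\frac M{M-1}\Bigl(\frac B{B-1}+\frac{2(B+1)}{B^3}\Bigr).\qquad □$$

**Claim 5.** *Let $H$ be a $(T,\beta)$-gadget with $h$ edges, and let $R\ge1$ be an integer. There is a network with at most $4hR$ edges, affine latencies and a unique system optimal flow, on which every algorithm that makes at most $Q$ calls has distortion at least*
$$\frac{R}{R\beta/T+Q\beta+1}.$$
*Deleting $s$ and $t$ from the network leaves $R$ disjoint copies of $H$.*

**Proof.** Let $W=\sum_e|\omega_e|$ and $K=(h+8)WR$. Since $W\ge2$, we have $K>2h$.

*The flow.* Take copies $H_1,\dots,H_R$ of $H$. In $H_r$, give edge $e$ flow $K^{-2r}$ and weight $K^r\omega_e$. For each node $v$ of $H_r$, add an edge $(s,v)$ with flow $K^{-2r}\operatorname{outdeg}_H(v)$ and an edge $(v,t)$ with flow $K^{-2r}\operatorname{indeg}_H(v)$, omitting edges of flow 0. Flow is conserved, and the volume is $h\sum_rK^{-2r}<1$. An edge $(s,t)$ brings the volume to 1. All added edges have weight 0.

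Call the flow $f$ and the weights $\hat\omega$. There are at most $3hR+1\le4hR$ edges, and $\sum_ef_e\hat\omega_e=0$.

*The latencies.* Number the nodes by distinct integers $\nu(v)$ in topological order. For $e=(u,v)$, put $\delta_e=4(\nu(v)-\nu(u))\max_{e'}|\hat\omega_{e'}|$ and
$$l_e(y)=\Bigl(\frac{\delta_e}2+\hat\omega_e\Bigr)\frac y{f_e}+\frac{\delta_e}2-2\hat\omega_e .$$
The slope is positive and the constant term is nonnegative. The marginal cost at $f$ is $l_e(f_e)+f_el_e'(f_e)=3\delta_e/2$, which has the same sum along every $s$–$t$ path. The total latency is strictly convex, so $f$ is the unique system optimal flow. Also $l_e(f_e)=\delta_e-\hat\omega_e$ and $\sum_ef_e\hat\omega_e=0$. Hence the saving of an $s$–$t$ path equals its weight.

*The valuations.* For each $r$, choose a test $X_r=(\sigma_r,k_r,D_r)$ uniformly and independently. By (a), $k_r\le h$. Associate the sign $+1$ with the end 1 of $[0,1]$, and the sign $-1$ with the end 0. We place three steps with index $r$.

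- The *main step* has height $K^r/D_r$ and lies at distance $k_rK^{-2r}$ from end $\sigma_r$.
- A *padding step* lies at distance $K^{-2r-1}$ from each end. Its height is $K^r-K^r/D_r$ at end $\sigma_r$, and $K^r$ at the other end.

Let $\alpha(a)$ be 1 plus the total height of the steps located in $[0,a]$.

Let *window $r$* consist of the users whose distance from the nearer end lies in $[K^{-2r-1},hK^{-2r}]$. The windows are disjoint. The steps of index $r$ lie in window $r$, and their heights sum to $K^r$ at each end. So $\alpha(a)$ depends only on $X_r$ if $a$ is in window $r$, and on no test if $a$ is in no window.

A step at distance $z$ from end $\sigma$ contributes to the gain its height, times $\sigma$, times the saving of the users within distance $z$ of that end.

*The optimal gain.* In each $H_r$, take the paths that (a) provides for $X_r$. Extend them to $s$ and $t$, and send $K^{-2r}$ along each. At most $\operatorname{outdeg}_H(v)$ of them start at a node $v$, and at most $\operatorname{indeg}_H(v)$ end there. So together they fit inside $f$. Complete them to a path decomposition of $f$ and sort it. By Lemma 2(ii), each main step contributes at least $(K^r/D_r)K^{-r}D_r=1$. By Lemma 2(iii), each padding step contributes at least 0. Therefore
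$$\Gamma^*(\alpha)\ge R. \tag{2}$$

*The gain of an arbitrary routing.* A routing $\gamma$ induces a packing $\pi^r$ of $H$ for each $r$: let $\pi^r_P$ be $K^{2r}$ times the measure of the users whose edges in $H_r$ form the path $P$. We use two estimates. The saving of a user of $H_r$ is at most $K^rW$ in absolute value. The saving of any set of users of $H_{r+1},\dots,H_R$ is at most $\sum_{r'>r}K^{-r'}W\le2WK^{-r-1}$ in absolute value.

A padding step of index $r$ has height at most $K^r$. It therefore contributes at most
$$K^r\bigl(K^{-2r-1}K^rW+2WK^{-r-1}\bigr)=3W/K.$$
For the main step of index $r$, the users of $H_r$ contribute at most the score of $\pi^r$ on $X_r$. The other users contribute at most
$$K^r\bigl(hK^{-2r}K^{r-1}W+2WK^{-r-1}\bigr)=(h+2)W/K.$$
The three error terms sum to $(h+8)W/K=1/R$. Hence
$$\Gamma(\gamma,\alpha)\le1+\sum_{r=1}^R\operatorname{score}(\pi^r,X_r). \tag{3}$$

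*The algorithm.* Fix its random choices, and reveal $X_r$ to it whenever it asks about a user in window $r$. At most $Q$ tests are revealed, and they determine the output. Conditioned on what was revealed, each remaining test is still uniform. By (b), a term of the sum in (3) is at most $\beta$ if its test was revealed, and has conditional expectation at most $\beta/T$ otherwise. So the expected gain is at most $1+Q\beta+R\beta/T$. This bound survives averaging over the algorithm's random choices. Comparing it with (2) proves the claim. □

**Proof of Theorem 3.** Apply Claim 5 with $R=(Q+1)TB$. Since $\beta\ge1$, the distortion is at least
$$\frac T\beta\cdot\frac B{B+1}. \tag{4}$$
With the gadget of Claim 4, the network has at most $(Q+1)\cdot8J(2J+1)BM^J$ edges. Let $B=\lceil\ln J\rceil$, and take the largest $J$ with $8J(2J+1)BM^J\le x$. The logarithm of the left side is asymptotic to $J\ln J$, so $J=(1+o(1))\ln x/\ln\ln x$. The bound (4) is then $(2-o(1))J$. □

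**Remark.** Replacing $\alpha$ by $1+\epsilon\alpha$ multiplies every gain by $\epsilon$. So the theorem holds even if all valuations are known to lie in an arbitrarily short interval.

### 3.1. Roads with ramps

**Theorem 6.** *Theorem 3 holds for planar networks of treewidth at most three, with the bound $(1-o(1))\ln x/\ln\ln x$.*

**Proof.** We construct a $(J,1+O(1/B))$-gadget that is a directed path with $2N$ edges. The network of Claim 5 is then a subgraph of the graph formed by joining two adjacent nodes $s,t$ to every node of a path. That graph is planar and has treewidth three. The bound follows from (4), with the same $J$ and $B$ as before.

The edges of the path are $e_1,e_1',e_2,e_2',\dots,e_N,e_N'$, in this order. For $0\le i<J$, let $N_i=N/M^i$ and define
$$\omega_i(e_p)=B^i,\qquad \omega_i(e_p')=\begin{cases}-B^iN_i&\text{if }N_i\text{ divides }p,\\0&\text{otherwise.}\end{cases}$$
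The prefix sums of $\omega_i$ lie in $[0,B^iN_i]$, and they return to 0 after $e_p'$ whenever $N_i$ divides $p$. Let $\omega=\sum_i\omega_i$. These weights sum to 0. The tests are $(+1,M^j,B^jN)$ for $0\le j<J$.

For (a), take the subpaths from $e_{bN_j+1}$ to $e_{(b+1)N_j}$, for $0\le b<M^j$. Each has $\omega_j$-weight $B^jN_j$. For $i<j$, it contains no edge that is negative under $\omega_i$. For $i>j$, it starts where the prefix sum of $\omega_i$ is 0. So its $\omega_i$-weight is nonnegative for all $i\ne j$, and the total weight is at least $B^jN$.

For (b), let $d(P)$ be the number of unprimed edges of $P$. Then
$$\omega(P)\le\varphi(d(P)),\qquad\text{where }\ \varphi(d)=\sum_iB^i\min\{d,N_i\}.$$
Put $\eta=1/(JB)$ and $c=B/(B-1)+2/B$. For real $d\ge\eta N_k$, splitting the sum after $i=k$ gives
$$\varphi(d)\le\frac B{B-1}B^kd+\frac{2B}MB^kN_k\le cB^kd. \tag{5}$$

The *type* of $P$ is the least $k$ with $d(P)\ge\eta N_k$, if there is one. Given a packing $\pi$, let $y_k$ be the sum of $\pi_Pd(P)$ over the paths of type $k$. Then $\sum_ky_k\le N$.

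In test $j$, the paths of type at most $j$ contribute weight at most $c\sum_{k\le j}B^ky_k$, by (5). Every other path has weight at most $\varphi(\eta N_j)\le cB^j\eta N_j$, and the test takes total amount at most $M^j$. So the score is at most
$$c\Bigl(\sum_{k\le j}B^{k-j}\frac{y_k}N+\eta\Bigr).$$
The scores sum to at most $c\,(B/(B-1)+1/B)=1+O(1/B)$. □

## 4. Choosing paths for general α

We now match Theorem 3, for any acyclic flow $f$ in any network. For each of a geometric sequence of volumes, the algorithm reserves fast paths for the users with the highest valuations and slow paths for those with the lowest. At most scales, reservations that are $J$ scales apart barely interfere, so about $2J$ shares of $f$ hold them all. The exceptional scales are few, and the oracle calls are spent on them.

### 4.1. Algorithm ChoosePaths

The algorithm has an integer parameter $J\ge2$. For $i\ge1$, let
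$$\theta_i=J^{-i},\qquad A_i=\alpha(1-\theta_{i+1})-\alpha(1-\theta_1)\ge0 .$$
Call the index $i$ *crowded* if
$$\sum_{e:\ f_e<2\theta_i}\min\{f_e,\,2\theta_{i+J}\}>\theta_{i+1}.$$
Let $I$ be the least index with $2\theta_I\le\min_ef_e$. No index $i\ge I$ is crowded.

*Step 1. Reserve fast paths at the uncrowded indices.* For $i\ge I$, let $g_i$ send $\theta_i$ along one fixed path of maximum saving. Then treat the uncrowded $i<I$ in decreasing order. Let $b_i$ be the sum of the flows $g_k$ over uncrowded $k>i$ with $k\equiv i\pmod J$. Let $g_i$ be a flow of maximum saving subject to $g_i\le f-b_i$ and $|g_i|\le\theta_i$.

*Step 2. Reserve fast paths at the crowded indices.* Obtain $A_i$ from the oracle for each crowded $i$. Choose flows $g_i$ for these indices to maximize $\sum A_iw(g_i)$, subject to $\sum g_i\le f$ and $|g_i|\le\theta_i$. Both sums range over the crowded indices.

*Step 3. Reserve slow paths.* Repeat Steps 1 and 2 with $-w$ in place of $w$, and with $\alpha(\theta_1)-\alpha(\theta_{i+1})$ in place of $A_i$. Call the resulting flows $g_i'$.

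*Step 4. Combine and sort.* Let $g^\circ\le f$ be a flow of maximum saving, of any volume, and let $\lambda=1/(2J+3)$. Split $f$ into the *pieces* $\lambda g_i$ and $\lambda g_i'$ for $i\ge1$, the pieces $\lambda g^\circ$ and $\lambda(f-g^\circ)$, and a remainder. Decompose each of these into paths, and output the sorted routing $\gamma$ of the combined decomposition.

### 4.2. Analysis of algorithm ChoosePaths

The flows $g_i$ with $i\ge I$ have total volume at most $2\theta_I\le\min_ef_e$. By induction, the flows of Step 1 in any one residue class modulo $J$ sum to at most $f$. Together with Step 2, this gives $\sum_ig_i\le(J+1)f$, and likewise $\sum_ig_i'\le(J+1)f$. So the remainder in Step 4 is a flow.

The flows with $i\ge I$ lie on one path and are summed as geometric series. The rest of the work consists of $O(I)$ minimum cost flow problems, two linear programs, and path decompositions. For $J=O(\log m)$, this takes polynomial time when the numbers $f_e$, $l_e(f_e)$ and the oracle's answers are rational.

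**Lemma 7.** *The algorithm makes at most $16mJ^{2-J}$ oracle calls, at points that do not depend on $\alpha$.*

**Proof.** By definition, the number of crowded indices is at most
$$\sum_e\ \sum_{i:\ f_e<2\theta_i}\frac{\min\{f_e,2\theta_{i+J}\}}{\theta_{i+1}}.$$
Fix an edge whose inner sum is nonempty, and let $i_e$ be the largest index in that sum. The term with $i=i_e-k$ is at most $2J^{1-\max\{k,J\}}$. Summing over $k\ge0$ gives at most $2(J+2)J^{1-J}\le4J^{2-J}$. So at most $4mJ^{2-J}$ indices are crowded. They are determined by $f$, and each costs at most four calls. □

Fix any sorted routing $\hat\gamma$ for comparison, and let
$$\Delta_i=\int_{1-\theta_i}^{1-\theta_{i+1}}[w(\hat\gamma(a))]^+\,da .$$

**Lemma 8.** $\sum_iA_iw(g_i)\ge\sum_iA_i\Delta_i$.

**Proof.** For each crowded $i$, consider the flow in $\hat\gamma$ of the users in $[1-\theta_i,1-\theta_{i+1})$ with positive saving. These flows are feasible in Step 2 and have savings $\Delta_i$. So the inequality holds for the sums over crowded indices.

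It remains to show that $w(g_i)\ge\Delta_i$ for uncrowded $i$. For $i\ge I$ this is immediate, since the maximum saving of a path is nonnegative.

Let $i<I$, and start with the users in $[1-\theta_i,1]$ who have positive saving in $\hat\gamma$. For each edge $e$ with $f_e<2\theta_i$ in turn, discard users of $e$ of measure $b_i(e)$, or all of them if fewer remain. Let $g$ be the flow of the users who are left.

On each of these edges, $g_e\le f_e-b_i(e)$. Since $|b_i|\le2\theta_{i+J}\le\theta_i$, every other edge has $g_e+b_i(e)\le2\theta_i\le f_e$. So $g$ is feasible in Step 1.

We have $b_i(e)\le\min\{f_e,2\theta_{i+J}\}$, and $i$ is not crowded. So the discarded users have measure at most $\theta_{i+1}$. Because $\hat\gamma$ is sorted, their saving is at most $\int_{1-\theta_{i+1}}^1[w(\hat\gamma(a))]^+da$. Hence $w(g_i)\ge w(g)\ge\Delta_i$. □

**Theorem 9.** *For every network and every acyclic flow $f$, algorithm* ChoosePaths *has distortion at most $2J+10$. For a suitable $J$, it makes at most $Q$ oracle calls and has distortion at most $(2+o(1))\ln x/\ln\ln x$.*

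**Proof.** We show that $\Gamma(\gamma,\alpha)\ge(1-\theta_1)\lambda\,\Gamma(\hat\gamma,\alpha)$, by comparing the integrals of Lemma 2(i) over three ranges of $z$.

*Case 1: $z\ge\alpha(1-\theta_1)$.* Let $k$ be the least index with $z<\alpha(1-\theta_{k+1})$. If there is none, then $q(z)=0$ and both integrands vanish. Otherwise $\theta_{k+1}\le q(z)\le\theta_k$, and so
$$S_{\hat\gamma}(q(z))\le\sum_{i\ge k}\Delta_i .$$
The pieces $\lambda g_i$ with $i\ge k$ have total volume at most $2\lambda\theta_k\le\theta_{k+1}\le q(z)$. By Lemma 2(ii) and (iii),
$$S_\gamma(q(z))\ge(1-\theta_1)\lambda\sum_{i\ge k}w(g_i).$$
Index $i$ occurs in these sums exactly when $\alpha(1-\theta_1)\le z<\alpha(1-\theta_{i+1})$. This is an interval of length $A_i$. Integrating over $z$ and applying Lemma 8 gives the comparison on this range.

*Case 2: $z<\alpha(\theta_1)$.* Replace $w$ by $-w$, reverse the order of the users in both routings, and replace $\alpha(a)$ by $C-\alpha(1-a)$ for a constant $C>\alpha(1)$. The routings remain sorted, and each $S(q)$ becomes $S(1-q)$. For all but countably many $z$, the users whose new valuation exceeds $C-z$ have measure $1-q(z)$. So this is Case 1, applied to the flows of Step 3.

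*Case 3: $\alpha(\theta_1)\le z<\alpha(1-\theta_1)$.* Here $\theta_1\le q(z)\le1-\theta_1$. The pieces $\lambda g^\circ$ and $\lambda(f-g^\circ)$ have savings $\lambda w(g^\circ)$ and $-\lambda w(g^\circ)$. By Lemma 2(ii), $S_\gamma$ is at least $\lambda w(g^\circ)$ at both $\lambda|g^\circ|$ and $1-\lambda|f-g^\circ|$. Since $\lambda\le\theta_1$, the point $q(z)$ lies between these two. Concavity gives
$$S_\gamma(q(z))\ge\lambda w(g^\circ)\ge\lambda S_{\hat\gamma}(q(z)).$$

The sorted routing $\hat\gamma$ was arbitrary, so the distortion is at most $(2J+3)J/(J-1)\le2J+10$.

Finally, take the least $J\ge2$ with $J^{J-2}>16x$. By Lemma 7, the number of calls is less than $Q+1$. Also $J=(1+o(1))\ln x/\ln\ln x$. □

### 4.3. Few valuation classes

**Theorem 10.** *Let $k\ge2$, and restrict $\alpha$ to be constant on each of $k$ given intervals that partition $[0,1]$. Then distortion $k-1$ is attainable with no oracle calls. No smaller distortion is attainable without calls for all networks and partitions.*

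**Proof.** For each of the $k-1$ boundaries $1-q$, let $g_q\le f$ have maximum saving among flows of volume $q$. With $\lambda=1/(k-1)$, split $f$ into the pieces $\lambda g_q$ and $\lambda(f-g_q)$, decompose them into paths, and sort. Since $\lambda q\le q\le1-\lambda(1-q)$, the argument of Case 3 gives $S_\gamma(q)\ge\lambda w(g_q)$. Lemma 2(i) yields the upper bound.

For the lower bound, use the gadget of Claim 4 with $J=k-1$, and the network of Claim 5 with $R=1$. For $0\le j<J$, let $\alpha_j$ have a single step, at $1-M^jK^{-2}$. These $J$ points define the partition. There is only one copy of the gadget, so $\Gamma(\gamma,\alpha_j)/\Gamma^*(\alpha_j)$ is at most the score of $\pi^1$ on the test of level $j$ and sign $+1$. These scores sum to at most $\beta$, so one of them has expectation at most $\beta/(k-1)$. Now let $B\to\infty$. □

## 5. Conclusions

We have determined, including the leading constant, how much gain is lost in the worst case when paths are chosen from the order of the users and a sublinear number of their valuations. Fleischer's theorem on series parallel graphs does not extend within any constant factor, even to planar graphs of treewidth three. A number of oracle calls linear in $m$ is necessary and sufficient to recover a constant factor.

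These bounds concern who travels on which path. The average latency is the same in every routing, and the hard valuations single out very small groups of users. For planar networks, Theorems 6 and 9 place the leading constant between 1 and 2, and we leave its value open.
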